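# A Short Proof of Accelerated Sparse Optimization for Personalized PageRank and $M$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Rubio, Wirth, and Pokutta [MWP23] proved that a quadratic whose Hessian is a positive-definite $M$-matrix can be minimized over the nonnegative orthant at an accelerated rate without leaving the support of the solution. This covers $\ell_1$-regularized personalized PageRank. We give a short proof of their theorem, with the same generality and the same deterministic time and space bounds. We shift the right-hand side of each restricted linear system by the solver's tolerance, so that the residual has a known sign. A maximum principle then applies directly to the computed point, and no exact subproblem solution has to be tracked. The only convergence result we use is the textbook rate of conjugate gradients. The same argument gives the bounds of their exact algorithm and the correctness of their original accelerated algorithm.

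## 1 Introduction

*Local graph clustering* looks for a well-connected set of vertices near a seed while reading only a small part of the graph. A standard tool is approximate personalized PageRank [ACL06], which [FRS+19] recast as an $\ell_1$-regularized quadratic problem. On this problem the iterative shrinkage-thresholding algorithm (ISTA) stays inside the support of the solution, but its running time is linear in the condition number. Fountoulakis and Yang [FY22] asked whether locality is compatible with acceleration.

**Sparsity and Acceleration.** The main result of [MWP23, Theorems 7 and 8] concerns the more general problem

$$\min_{x\in\mathbb R^n_{\ge0}}\ g(x):=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle, \tag{1}$$

where $b\in\mathbb R^n$ is arbitrary, $Q$ is symmetric, $0\prec\alpha I\preceq Q\preceq LI$, and $Q_{ij}\le0$ for $i\ne j$. Let $x^*$ be the minimizer and $S^*$ its support. The result says that a deterministic algorithm, all of whose iterates are supported in $S^*$, finds an $\varepsilon$-minimizer $\hat x$ with $0\le\hat x\le x^*$ within the bounds in the last row of Table 1. We reprove this as Theorems 3 and 5.

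*Table 1: Complexities for Problem (1), with $\kappa=L/\alpha$, $\operatorname{vol}(S)=\operatorname{nnz}(Q_{:,S})$ and $\widetilde{\operatorname{vol}}(S)=\operatorname{nnz}(Q_{S,S})$, where nnz counts nonzero entries.*

| Method | Time | Space |
|---|---|---|
| ISTA [FRS+19] | $\widetilde O(\operatorname{vol}(S^*)\,\kappa)$ | $O(\lvert S^*\rvert)$ |
| Exact: CDPR [MWP23], or Theorem 4 | $O(\lvert S^*\rvert^3+\lvert S^*\rvert\operatorname{vol}(S^*))$ | $O(\lvert S^*\rvert^2)$ |
| Accelerated: ASPR [MWP23], or Theorem 5 | $\widetilde O(\lvert S^*\rvert\widetilde{\operatorname{vol}}(S^*)\sqrt\kappa+\lvert S^*\rvert\operatorname{vol}(S^*))$ | $O(\lvert S^*\rvert)$ |

**Structure of the Proof.** As in [MWP23], we grow a set of coordinates and solve a subproblem on it approximately. The danger is that the solver's error admits a coordinate outside $S^*$. Earlier analyses follow the exact solutions of the subproblems, prove that they are positive and increasing, and then transfer these facts to the computed points. We use only the sign of the computed point's own residual. The point need not be nonnegative, and it need not be comparable with the previous one.

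### 1.1 Other Related Works

The closest work, and the simplest earlier analysis we know, is that of Wei and Yang [WY26]. For PageRank, they replace the constrained subproblems of [MWP23] by linear systems and guard against solver error with an activation gap. Using nearly-linear-time solvers for diagonally dominant systems, they also remove the factor $\sqrt\kappa$. Further improvements for PageRank appear in [CWY26, Zho26, LXYZ26]. Those bounds are stated for graph matrices, and we do not reprove them. Appendix B compares the proofs.

Our ingredients have precedents. With exact solves, the outer loop is Chandrasekaran's algorithm [Cha70]. Conjugate gradients have long been used inside active-set methods [OLe80]. Comparison principles for $M$-matrices are classical [CPS92], and we prove ours by the usual truncation argument for the weak maximum principle [KS80]. Related statements are [MWP23, Proposition 2 and Lemma 6] and [Zho26, Lemmas 6 and 9]. Solves with a nonnegative residual are a primitive in [LXYZ26], and our shift resembles the over-regularization in [FM26]. Our contribution is to show that a one-sided residual and one comparison with $x^*$ suffice for the whole theorem.

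### 1.2 Preliminaries

Norms are Euclidean. Vector inequalities and the positive part $x_+=\max\{x,0\}$ are coordinatewise, and $\mathbf 1$ is the all-ones vector. Define

$$r(x):=b-Qx=-\nabla g(x),\qquad N(x):=\{j: r_j(x)>0\}.$$

The optimality conditions of (1) are

$$x^*\ge0,\qquad r(x^*)\le0,\qquad r_i(x^*)=0\ \text{ for } i\in S^*. \tag{2}$$

Expanding $g$ around $x^*$ therefore gives

$$g(y)-g(x^*)=\tfrac12\langle x^*-y,\,Q(x^*-y)\rangle\qquad\text{whenever }\operatorname{supp}(y)\subseteq S^*. \tag{3}$$

We count costs as in [MWP23]. Arithmetic is exact, and the set $N(0)=\{j:b_j>0\}$ is available at the start. A product with $Q_{S,S}$ costs $O(\widetilde{\operatorname{vol}}(S))$. If $S$ contains $N(0)$ and $\operatorname{supp}(x)$, then listing $N(x)\setminus S$ costs $O(\operatorname{vol}(S))$, because only the nonzero rows of $Q_{:,S}$ can contribute. We call this operation a *scan*. Space counts the vectors and index sets that an algorithm retains. It excludes entries of the input matrix and gradient entries discarded during a scan. The notation $\widetilde O$ hides logarithmic factors.

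## 2 Regularized PageRank as a Quadratic Problem

Take a connected undirected graph with adjacency matrix $A$ and degree matrix $D$, a seed distribution $s$, and parameters $\alpha\in(0,1)$ and $\rho>0$. The $\ell_1$-regularized PageRank problem is to minimize, over $\mathbb R^n$,

$$\tfrac12\langle x,Qx\rangle-\alpha\langle D^{-1/2}s,x\rangle+\alpha\rho\|D^{1/2}x\|_1,\qquad Q=\alpha I+\tfrac{1-\alpha}{2}\big(I-D^{-1/2}AD^{-1/2}\big).$$

Here $\alpha I\preceq Q\preceq I$, and the off-diagonal entries of $Q$ are nonpositive. Since $s\ge0$, replacing each $x_i$ by $|x_i|$ cannot increase the objective. The problem is thus the instance of (1) with $L=1$ and $b=\alpha D^{-1/2}s-\alpha\rho D^{1/2}\mathbf 1$, and $N(0)$ can be read from the seeds. From now on, $Q$ and $b$ are general.

### 2.1 Conjugate Gradients (CG)

**Fact 1 (Convergence rate of CG; [Saa03, Section 6.11.3]).** *Let $H$ be a symmetric $m\times m$ matrix with $\alpha I\preceq H\preceq LI$, and write $\|y\|_H^2=\langle y,Hy\rangle$. The CG iterates for $Hy=c$, started at $y_0=0$, satisfy*

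$$\|y_k-H^{-1}c\|_H\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|H^{-1}c\|_H.$$

*Each iteration takes one product with $H$ and $O(m)$ further operations. The method uses $O(m)$ space.*

Since $\|Hy\|\le\sqrt L\,\|y\|_H$ and $\|H^{-1}c\|_H\le\|c\|/\sqrt\alpha$, it follows that

$$\|c-Hy_k\|\le2\sqrt\kappa\,e^{-2k/\sqrt\kappa}\,\|c\|. \tag{4}$$

### 2.2 The Geometry Below the Minimizer

The next proposition is the only place where the analysis uses the signs of the entries of $Q$. It allows $x$ to have negative coordinates.

**Proposition 2.** *Let $x\in\mathbb R^n$ and $v:=x^*-x$.*

1. *If $r_i(x)\ge0$ whenever $x_i>0$, then $x\le x^*$.*
2. *If $x\le x^*$ and $\operatorname{supp}(x)\subseteq S^*$, then $N(x)\subseteq S^*$ and $\alpha\|v\|^2\le\langle v,Qv\rangle\le\|r(x)_+\|^2/\alpha$.*

**Proof.** We have $Qv=r(x)-r(x^*)$. By (2), this gives $Qv\ge r(x)$, with equality on $S^*$.

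For Statement 1, let $w=(x-x^*)_+$, so that $v=v_+-w$. If $w_i>0$, then $x_i>0$, and hence $(Qv)_i\ge r_i(x)\ge0$. The vectors $w$ and $v_+$ are nonnegative with disjoint supports, so $\langle w,Qv_+\rangle\le0$. Therefore

$$0\le\langle w,Qv\rangle=\langle w,Qv_+\rangle-\langle w,Qw\rangle\le-\alpha\|w\|^2,$$

and $w=0$.

For Statement 2, the vector $v$ is nonnegative and supported in $S^*$. For $j\notin S^*$ we get $r_j(x)\le(Qv)_j=\sum_{i\in S^*}Q_{ji}v_i\le0$, so $N(x)\subseteq S^*$. Also,

$$\alpha\|v\|^2\le\langle v,Qv\rangle=\langle v,r(x)\rangle\le\|v\|\,\|r(x)_+\|.$$

Thus $\|v\|\le\|r(x)_+\|/\alpha$, and substituting this on the right finishes the proof. ∎

### 2.3 From the Geometry to an Algorithm

Given $S\subseteq S^*$, we want a point $x$ supported in $S$ whose residual on $S$ is nonnegative and small. By Proposition 2, any positive residual outside $S$ then reveals a new element of $S^*$. If there is none, $x$ is close to $x^*$.

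A linear solver controls the size of its residual but not the sign. So we ask it for $r_S(x)=\delta\mathbf 1$ with error at most $\delta$. Every entry of $r_S(x)$ then lies in $[0,2\delta]$.

## 3 One-Sided Solves for PageRank

**Algorithm 1: Active sets with one-sided solves**

*Input:* an instance of (1) and an accuracy $\varepsilon\ge0$.

1. Set $S\gets\emptyset$ and $x\gets0$.
2. While $N(x)\not\subseteq S$, perform the following *stage*:
   - (a) Set $S\gets S\cup N(x)$ and $\delta\gets\alpha\sqrt{\varepsilon/(2L|S|)}$.
   - (b) Let $x$ be any vector supported in $S$ with $\|(b_S-\delta\mathbf 1)-Q_{S,S}\,x_S\|\le\delta$.
3. Return $\hat x=x_+$.

Correctness does not depend on how Step 2(b) is carried out. The proofs of all theorems are in Appendix A.

**Theorem 3.** *Algorithm 1 has the following properties.*

1. *Initially and after every stage, $\operatorname{supp}(x)\subseteq S\subseteq S^*$ and $x\le x^*$.*
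2. *There are at most $|S^*|$ stages.*
3. *The output satisfies $0\le\hat x\le x^*$ and $g(\hat x)-g(x^*)\le\varepsilon$.*

For $\varepsilon=0$ we obtain Chandrasekaran's algorithm, and with it the bounds of [MWP23, Theorem 4].

**Theorem 4 (Computational complexities, exact solves).** *With $\varepsilon=0$, Algorithm 1 returns $x^*$. It can be implemented in time $O(|S^*|^3+|S^*|\operatorname{vol}(S^*))$ and space $O(|S^*|^2)$.*

## 4 Accelerated Sparse PageRank by Conjugate Gradients

Step 2(b) places no sign constraint on $x$. For $\varepsilon>0$, we can therefore run CG from zero on $Q_{S,S}\,y=b_S-\delta\mathbf 1$ until the residual has norm at most $\delta$. Together with Theorem 3, the following gives the main result.

**Theorem 5 (Computational complexities, accelerated solves).** *Let $\varepsilon>0$ and implement Step 2(b) by CG. Then Algorithm 1 is deterministic, and all its iterates, including those of CG, are supported in $S^*$. It uses $O(|S^*|)$ space and*

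$$O\Big(|S^*|\,\widetilde{\operatorname{vol}}(S^*)\sqrt{\kappa}\;\Lambda+|S^*|\operatorname{vol}(S^*)\Big)$$

*time, where $\Lambda=\ln\big(2\sqrt{\kappa|S^*|}\,\big(1+\kappa\|x^*\|\sqrt{2L/\varepsilon}\big)\big)$. If $S^*=\emptyset$, it returns $0$ immediately.*

Proposition 2 at $x=0$ gives $\|x^*\|\le\|b_+\|/\alpha$, which is at most $1$ for PageRank. In that case $\Lambda=O(\log(2+|S^*|/(\alpha\varepsilon)))$ for $\varepsilon\le1$.

### 4.1 Variants of Algorithm 1

Nothing in this subsection is needed for the main result.

#### 4.1.1 Monotone Feasible Iterates

Start with $y=0$ and set $y\gets\max\{y,x\}$ after each stage. By Theorem 3, these points form a nondecreasing sequence of feasible lower bounds on $x^*$. The last one satisfies $\hat x\le y\le x^*$, so the final estimate in the proof of Theorem 3 shows that it is also an $\varepsilon$-minimizer.

#### 4.1.2 The Original ASPR

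Proposition 2 also proves [MWP23, Theorem 7] for their own algorithm, with their constants. ASPR starts from $S^{(-1)}=\emptyset$ and $x^{(0)}=0$, and sets $S^{(t)}=S^{(t-1)}\cup N(x^{(t)})$. It stops at the first $T$ with $S^{(T)}=S^{(T-1)}$.

Let $z^{(t)}$ minimize $g$ over the nonnegative vectors supported in $S^{(t-1)}$. For $t<T$, ASPR uses accelerated projected gradient descent to find $\bar x$, supported in $S^{(t)}$, with

$$\|\bar x-z^{(t+1)}\|\le\delta_t,\qquad\delta_t^2=\frac{\varepsilon\alpha}{(1+|S^{(t)}|)L^2}.$$

It then sets $x^{(t+1)}=(\bar x-\delta_t\mathbf 1)_+$.

**Theorem 6.** *For $0\le t\le T$, ASPR has the following properties.*

1. *$\operatorname{supp}(z^{(t)})=S^{(t-1)}$, and $r(z^{(t)})$ vanishes on this set.*
2. *$x^{(t)}\le z^{(t)}\le x^*$, and $z^{(t)}\le z^{(t+1)}$ if $t<T$.*
3. *$S^{(t)}\subseteq S^*$, and $g(x^{(T)})-g(x^*)\le\varepsilon$.*

## 5 Conclusion

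For positive-definite $M$-matrices, the sparse acceleration theorem reduces to at most $|S^*|$ unconstrained linear solves. Once the residuals have a fixed sign, one comparison with the minimizer justifies both the admission of coordinates and the stopping rule. Any faster solver for a particular class of matrices can be substituted without changing the correctness proof.

## Appendix A: Deferred Proofs

**Proof of Theorem 3.** Step 2(b) says that $\|r_S(x)-\delta\mathbf 1\|\le\delta$, so $0\le r_i(x)\le2\delta$ for $i\in S$. By the choice of $\delta$, after every stage we have

$$\operatorname{supp}(x)\subseteq S,\qquad r_S(x)\ge0,\qquad\|r_S(x)\|^2\le2\alpha^2\varepsilon/L. \tag{5}$$

These relations also hold initially, when $S=\emptyset$. Hence $x\le x^*$ by Proposition 2(1). If $S\subseteq S^*$, then Proposition 2(2) gives $S\cup N(x)\subseteq S^*$. So $S$ never leaves $S^*$. Each stage enlarges $S$, so there are at most $|S^*|$ stages.

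At termination $N(x)\subseteq S$, so $\|r(x)_+\|=\|r_S(x)\|$. Proposition 2(2) and (5) give $\|x^*-x\|^2\le2\varepsilon/L$. Since $x^*\ge0$ and $x^*\ge x$, we have $x\le\hat x\le x^*$. By (3),

$$g(\hat x)-g(x^*)\le\tfrac L2\|x^*-\hat x\|^2\le\tfrac L2\|x^*-x\|^2\le\varepsilon.\qquad∎$$

**Proof of Theorem 4.** The output is $x^*$ by Theorem 3. Maintain $M=Q_{S,S}^{-1}$, inserting new indices one at a time. To insert $j$, put $u=MQ_{S,j}$ and $\sigma=Q_{jj}-\langle Q_{S,j},u\rangle$. This Schur complement is positive because $Q\succ0$, and the new inverse is

$$\begin{pmatrix}M+uu^\top/\sigma&-u/\sigma\\-u^\top/\sigma&1/\sigma\end{pmatrix}.$$

Each of the at most $|S^*|$ insertions reads one column of $Q$ and takes $O(|S^*|^2)$ further operations. Each of the at most $|S^*|$ stages computes $x_S=Mb_S$ and performs one scan, at cost $O(|S^*|^2+\operatorname{vol}(S^*))$. Storing $M$ takes $O(|S^*|^2)$ space. ∎

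**Proof of Theorem 5.** Fix a stage and let $c=b_S-\delta\mathbf 1$. Since $S\subseteq S^*$, (2) gives $b_S=(Qx^*)_S$. Therefore

$$\frac{\|c\|}{\delta}\le\sqrt{|S|}+\frac{L\|x^*\|}{\delta}=\sqrt{|S|}\,\Big(1+\kappa\|x^*\|\sqrt{2L/\varepsilon}\Big).$$

The eigenvalues of $Q_{S,S}$ lie in $[\alpha,L]$. By (4), CG reaches residual norm at most $\delta$ within $\lceil\sqrt\kappa\,\Lambda/2\rceil$ iterations. Each iteration costs $O(\widetilde{\operatorname{vol}}(S^*))$, since $|S|\le\widetilde{\operatorname{vol}}(S)\le\widetilde{\operatorname{vol}}(S^*)$. The stage is followed by one scan, which costs $O(\operatorname{vol}(S^*))$. Summing over at most $|S^*|$ stages gives the time bound.

The algorithm retains only $S$, the new indices, and a constant number of vectors indexed by $S$. All these indices lie in $S^*$, which gives the claims about space and support. ∎

**Proof of Theorem 6.** By construction, $0\le x^{(t)}\le z^{(t)}$. By optimality, $r(z^{(t)})$ vanishes on $\operatorname{supp}(z^{(t)})$, so Proposition 2(1) gives $z^{(t)}\le x^*$. Proposition 2(2) then gives $N(x^{(t)})\subseteq S^*$. Thus $S^{(t)}\subseteq S^*$ for all $t$.

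For $t<T$, apply the same two steps to the instance $(Q_{S,S},b_S)$ with $S=S^{(t)}$, whose minimizer is $z^{(t+1)}$ restricted to $S$. They give $z^{(t)}\le z^{(t+1)}$ and $N(x^{(t)})\subseteq\operatorname{supp}(z^{(t+1)})$. Induction from $z^{(0)}=0$ yields $\operatorname{supp}(z^{(t+1)})=S^{(t)}$.

It remains to bound the error. If $T=0$, then $b\le0$ and $x^*=0$. Otherwise write $x=x^{(T)}$, $z=z^{(T)}$, $S=S^{(T-1)}$ and $\delta=\delta_{T-1}$. Taking positive parts does not increase the distance to $z\ge0$, so $\|x-z\|\le(1+\sqrt{|S|})\,\delta$. Since $N(x)\subseteq S$ and $r_S(z)=0$, we have $\|r(x)_+\|\le L\|x-z\|$. By (3) and Proposition 2(2),

$$g(x)-g(x^*)\le\frac{L^2(1+\sqrt{|S|})^2\delta^2}{2\alpha}\le\frac{L^2(1+|S|)\,\delta^2}{\alpha}=\varepsilon.\qquad∎$$

## Appendix B: Comparison of the Proofs

Our proof of the main result consists of Proposition 2 and the proofs of Theorems 3 and 5. The table lists the steps of the two closest analyses and what replaces them.

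| Step | [MWP23] | [WY26], for PageRank | This work |
|---|---|---|---|
| Exact subproblem solutions increase | Limit of a projected gradient run (Proposition 2) | Inverse positivity (Lemma 4.2) | Not needed |
| They are positive | Joint induction (Theorem 7) | Induction with a quantitative margin (Lemma 4.4) | Not needed |
| Transfer to computed points | Retraction, its error bound, and Lemma 6 | Activation gap and three perturbation bounds (Lemma 4.3) | Not needed |
| Containment in $S^*$ and final accuracy | Chain of subspace minimizers, and a hypothetical projected gradient step | Further argument (Section 5) | Proposition 2 |
| Solver cited | Accelerated projected gradient descent | Nearly-linear-time diagonally dominant solver | Conjugate gradients |

The saving does not come from the choice of solver: using CG in [WY26] would leave the first three steps in place. They disappear here because (5) is a property of the current point alone and already places that point below $x^*$. The analysis in [WY26] also yields a residual guarantee in the sense of [ACL06], which is not part of the theorem considered here.
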